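# Fully Connected Layers on a Fast: Exact Binary Matrix–Vector Products in $N^2/2^{(\log N)^{1-o(1)}}$ Time With a Sublinear Index

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article shows that a binarized fully connected layer can be evaluated exactly while reading a vanishing fraction of its weights, with a vanishing increase in storage. An arbitrary $N\times N$ matrix of zeros and ones is kept unchanged, and an index of $N^2/2^{(\log N)^{1-o(1)}}$ bits is built in $N^{2+o(1)}$ time. The integer product with any zero–one vector then takes $N^2/2^{(\log N)^{1-o(1)}}$ time on a word RAM, deterministically and in the worst case. The bound applies to the Hamming-distance stage of the Mediterranean matrix multiplication and, through bit planes, to fixed-point layers. It improves on the polylogarithmic saving of lookup tables and on the $2^{\Omega(\sqrt{\log N})}$ amortized saving of Larsen and Williams for the Boolean semiring. The result is asymptotic, and the saving remains smaller than every fixed power of $N$.**

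***Index Terms*— Matrix–vector multiplication, neural networks, succinct data structures.**

## I. Introduction

Inference on a single input is a sequence of matrix–vector products. The usual algorithm fetches every weight and uses it once, so its cost is set by the size of the layer. This is one reason for the effort spent on compressing fully connected (FC) layers.

The Mediterranean matrix multiplication (M³) of Eshkiki, Mora, and Xie [1] replaces each of $m$ weight rows by its signs against $k$ random hyperplanes. Inference then amounts to $m$ Hamming distances. Its authors consider two ways of going below $mk$ bit operations. Fast rectangular multiplication requires many inputs at once. The four-Russian method [2] saves only logarithmic factors, and for a single input its precomputed tables are larger than the layer. This leaves a basic question: once a layer has been compressed, must every input still pay for essentially all of it?

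This article gives a negative answer. The saving exceeds $2^{(\log N)^{1-\delta}}$ for every fixed $\delta>0$ and all large $N=\min(m,k)$, and the extra storage is smaller than the layer by the same factor. The proof repeatedly converts one query into Kronecker products of shorter queries, which can be answered with few reads. It then shows that the converted weights need not be stored.

The following notation is used.

1) $W$ and $x$: The stored matrix and the query. $W_j$ is column $j$ of $W$.
2) $\mathbb F=\mathbb F_p$: A prime field, with $\lambda=\lceil\log p\rceil$. Logarithms are binary.
3) $\mu_L$: The $L$th roots of unity in $\mathbb F$, where $L\mid p-1$.
4) $\operatorname{cs}(S)$: The largest number of nonzero entries in a column of $S$.
5) $A^{[J]}$: A Kronecker product with $A$ in the positions belonging to $J$ and identity matrices elsewhere.

Kronecker factors are reordered without comment. A quantity is *determined by* others if it is a linear function of them, with coefficients that may depend on $x$ but not on $W$.

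## II. Related Work

### A. Advances in Matrix–Vector Multiplication

Williams [3] obtained query time $O(N^2/(\epsilon\log N)^2)$ over fixed finite semirings after $O(N^{2+\epsilon})$ preprocessing. Henzinger *et al.* [4] conjectured that no polynomial saving is possible for online Boolean products. Larsen and Williams [5] achieved randomized amortized time $N^2/2^{\Omega(\sqrt{\log N})}$ over the Boolean semiring. Their method detects nonzero outputs but does not count, and its worst-case version requires $\exp(O(N^\epsilon))$ preprocessing.

Chakraborty, Kamma, and Larsen [6] studied *systematic* structures, which keep $W$ unchanged beside an index. With computation free of charge, they obtained index size and probe count $\tilde O(N^{3/2})$ for the Boolean semiring. Over $\mathbb F_2$, they proved that the product of these two quantities is $\Omega(N^3/\log N)$ for index sizes between $N$ and $N^2/4$. Natarajan Ramamoorthy and Rashtchian [7] ask whether, in linear space, evaluating $u^\top Wv$ over $\mathbb F_2$ requires reading essentially the whole matrix. Theorem 1 shows that it does not, although our index is not linear over $\mathbb F_2$.

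Alman and Vassilevska Williams [8] recently gave a fast data structure for entries of a thin matrix product whose two factors are both known in advance. Fast online products are also known for structured matrices [9]. Here, $W$ is arbitrary and $x$ is unknown during preprocessing.

### B. Compression of Neural Networks

Binary networks [10], M³ [1], and optimal quantizers for matrix products [11] reduce the number of stored bits. Lookup kernels [12] reduce the arithmetic per stored bit. All of them scan the compressed layer.

### C. Origins of the Tools

Lemma 2 is a coded caching scheme in the sense of Maddah-Ali and Niesen [13]. It uses the nearly orthogonal shifts behind the Ruzsa–Szemerédi graphs of Fischer *et al.* [14]; the link between such graphs and caching is due to [15]. Restricting polynomials to multiplicative lines, as in Lemma 4, comes from matching vector codes [16]. The Kronecker arguments of Lemmas 3 and 8 follow work on matrix nonrigidity [17]–[19]. Rectangular multiplication [20] is used, in other ways, by both [1] and [5].

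## III. Multiplying Without Reading Most Weights

For a sufficiently large absolute constant $c_0$, define

$$\sigma(N)=2^{(\log N)/2^{c_0\sqrt{\log\log N}}}=2^{(\log N)^{1-o(1)}}.\tag{1}$$

*Theorem 1:* Let $W\in\{0,1\}^{m\times k}$ and $N=\min(m,k)\ge4$. On a word RAM with $\Theta(\log mk)$-bit words, an index of $O(mk/\sigma(N))$ bits can be built in $mkN^{o(1)}$ time with the following property. Given the index and read-only access to $W$, the integer vector $Wx$ can be computed for every $x\in\{0,1\}^k$ in $O(mk/\sigma(N))$ worst-case time. Both algorithms are deterministic, and the positions read do not depend on $W$.

### A. Reading Principles

Multiplying $M$ rows by one vector $x$ is the linear map $I_M\otimes x^\top$. The next definition describes when such a repeated map is cheap to evaluate.

A family of matrices with $\Delta$ columns is *$(\varepsilon,M)$-light* if there is a single matrix $P$, with at most $\varepsilon M\Delta$ rows, such that every member $C$ satisfies

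$$I_M\otimes C=XP+Y.\tag{2}$$

Here $X$ and $Y$ may depend on $C$. For each of the $\Delta$ column indices, at most $\varepsilon M$ of the $M$ corresponding columns of $Y$ may be nonzero. Thus $P$ produces the index, and each input coordinate is read in at most an $\varepsilon$ fraction of the batch.

Lightness is preserved by left multiplication and by forming block-diagonal matrices from members of the family. Adding or stacking members of several families with the same $M$ adds their values of $\varepsilon$.

We also need nearly orthogonal sign vectors. If $D\ge2\eta^{-2}\ln(2K)$, there exist

$$u_1,\dots,u_K\in\{\pm1\}^D,\qquad |\langle u_i,u_j\rangle|\le\eta D\quad(i\ne j).\tag{3}$$

They can be chosen greedily, since by Hoeffding's inequality each choice excludes at most a $1/K$ fraction of the cube.

*Lemma 2:* Fix an integer $a\ge4$. Any $Q\ge2$ matrices $C_1,\dots,C_Q$ of size $q\times L$ form a $(\max\{3/a,\ aq/L\},M)$-light family, with $\log M=O_a(\log^2Q)$.

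*Proof:* Take $Q$ vectors from (3) with $\eta=1/a$ and $D=O_a(\log Q)$. Index the inputs $w_z\in\mathbb F^L$ by $z\in\mathbb Z_{aD}^D$. For each $j$ and $z$, let $c\in\{0,\dots,a-1\}$ be such that $\langle z,u_j\rangle\bmod aD$ lies in $[cD,(c+1)D)$. Add $C_jw_z$ to a stored sum labeled $(c,z-cu_j)$. These sums occupy $aqM$ field elements.

For query $j$, read the inputs whose value of $\langle z,u_j\rangle$ lies in $[-D,2D)$ modulo $aD$. They form a $3/a$ fraction of the batch.

Consider the sum containing a desired term $C_jw_z$. Its label $(c,z^*)$ satisfies $\langle z^*,u_j\rangle\in[0,D)$. Every other term in it has the form $C_iw_{z^*+cu_i}$ with $i\ne j$. Since $|c\langle u_i,u_j\rangle|\le D$, its input has been read. Subtracting these terms leaves $C_jw_z$. □

*Lemma 3:* If a family is $(\varepsilon,M)$-light with $\varepsilon\le1$, then the Kronecker products of $n$ of its members form a $(2^n\varepsilon^{n/2},M^n)$-light family.

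*Proof:* Expand the product of $n$ copies of (2). Store $P^{[J]}$ for all $J$ of size $\lceil n/2\rceil$. This covers every term with at least $n/2$ factors of type $XP$, and has relative size at most $2^n\varepsilon^{n/2}$. Each remaining term has at least $n/2$ factors of type $Y$, so it reads each coordinate in at most an $\varepsilon^{n/2}$ fraction of the batch. There are at most $2^n$ such terms. □

Applied directly to all binary queries, Lemma 2 needs a batch exponential in their length. We therefore give the queries a product structure first.

### B. Basic Algorithm

We superimpose the columns of $W$ so that the interference suffered by each column lies in a small subspace.

A *shear* is a square matrix with unit diagonal and a designated set of *source* indices. Its off-diagonal nonzero entries lie in source columns and nonsource rows, with at most one per column. A *monomial matrix* has one nonzero entry in each row and column.

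*Lemma 4:* Let $r\ge2$ be a power of two and let $K\ge2$. Let $q$ be the least power of two with $q\ge64r^4\log(2K)$, and put

$$L=rq,\qquad D=q-\frac q{2r},\qquad M_0=L^D.$$

If $L\mid p-1$, there are $M_0\times M_0$ matrices $H_{ij}$, for $1\le i,j\le K$, with the following properties.

1) $H_{jj}=I$ and $H_{ij}=B_iA_j$, where $A_j$ has $(r+1)M_0$ rows and $\operatorname{cs}(A_j)\le(r+1)L$.
2) For $i\ne j$, $H_{ij}=U_jV_{ij}F_j$. Up to a permutation of columns, $F_j$ is block diagonal with copies of a fixed $(r+1)q\times L$ matrix $F$. The matrix $V_{ij}$ is block diagonal with $1\times(r+1)$ blocks, $q$ for each copy of $F$, whose entries lie in $\mu_L$.
3) $F$ consists of padding with zeros, followed by monomial matrices and at most $4\log L$ shears, all of order $(r+1)q$.

*Proof:* Take vectors from (3) with $\eta=1/(4r^2)$. Our matrices act on functions $f:\mu_L^D\to\mathbb F$. Write $z^u=\prod_d z_d^{u_d}$, and for a scalar $t$ let $t^u$ be the vector $(t^{u_d})_d$.

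For each $j$, partition $\mu_L^D$ into orbits $\{z_0t^{u_j}:t\in\mu_L\}$ of size $L$, with a fixed base point $z_0$ in each. On an orbit, $f$ is a polynomial in $t$ of degree less than $L$. Since $L\le(r+1)D$, its coefficients can be cut into consecutive blocks:

$$f(z_0t^{u_j})=\sum_{c=0}^{r}t^{cD}f_c(t),\qquad \deg f_c<D.$$

Let $\Pi_{j,c}$ retain the $c$th summand on every orbit, and define

$$H_{ij}=\sum_{c=0}^r\operatorname{diag}(z^{cu_i})\cdot\operatorname{diag}(z^{-cu_j})\,\Pi_{j,c}.\tag{4}$$

The projections sum to the identity, so $H_{jj}=I$. Placing the left factors side by side and stacking the right factors gives 1).

For $i\ne j$, the identity $\langle u_j,u_j\rangle=D$ gives

$$(H_{ij}f)(z_0t^{u_j})=\sum_{c=0}^r z_0^{c(u_i-u_j)}\,t^{c\langle u_i,u_j\rangle}f_c(t).\tag{5}$$

All exponents of $t$ in (5) lie in $[-q/(4r),\,D+q/(4r))$, a fixed interval of $q$ integers. This Laurent polynomial can therefore be interpolated from its values on $\mu_q$. Let $F_j$ list the values $f_c(t)$ for all orbits, all $c$, and all $t\in\mu_q$. Let $V_{ij}$ form the sums (5) at these points, and let $U_j$ interpolate. This proves 2).

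To compute $F$, append $q$ zeros, apply an inverse Fourier transform to the first $L$ entries, distribute the coefficients and zeros among $r+1$ arrays, and apply transforms of length $q$. Radix-two transforms use at most $2\log L$ stages of disjoint butterflies in total. Each stage consists of two shears and a diagonal matrix, because

$$\begin{pmatrix}1&\omega\\1&-\omega\end{pmatrix}=\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&0\\0&-2\omega\end{pmatrix}\begin{pmatrix}1&\omega\\0&1\end{pmatrix}.$$

This proves 3). □

The next step uses the fact that the query is binary. A majority vote leaves only products of interference terms.

*Lemma 5:* Let $x$ be a zero–one vector. Suppose that $x_jI+E_j=BA_j$ for every $j$, where $E_j$ is square of order $M_0$. If $W$ has $M_0^{2n-1}$ rows, then $Wx$ is determined by the *main terms*

$$\sum_jA_j^{[J]}W_j,\qquad J\subseteq\{1,\dots,2n-1\},\tag{6}$$

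and the *corrections* $E_j^{[J]}W_j$, for all $j$ and all $J$ of size $n$.

*Proof:* Let $\sum_Jc_J\prod_{a\in J}y_a$ be the multilinear polynomial for the majority of $2n-1$ bits. Substitute $y_a=x_j+e_a$. Changing fewer than $n$ bits of the constant string $(x_j,\dots,x_j)$ does not change its majority. By uniqueness of multilinear interpolation, the result is therefore $x_j$ plus monomials of degree at least $n$ in the $e_a$.

Now let $e_a$ be $E_j$ acting on the $a$th Kronecker factor. These operators commute, so

$$\sum_Jc_JB^{[J]}A_j^{[J]}=x_jI+\sum_{|J|=n}X_{j,J}E_j^{[J]}$$

for some matrices $X_{j,J}$. Apply this identity to $W_j$ and sum over $j$. □

*Lemma 6:* Let $s\ge2^{43}$, and suppose that $p-1$ is divisible by the number $L=O(\log s)$ of Lemma 4 for $K=s$ and $r=2^{20}$. Then the row vectors in $\mathbb F^s$ form a $(4\lambda s^{-1/43},M)$-light family, with $\log M=(\log s)^{O(1)}$.

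*Proof:* First let $x$ be binary. Set $B=\sum_ix_iB_i$ and

$$E_j=\sum_{i\ne j}x_iH_{ij}=U_j\Big(\sum_{i\ne j}x_iV_{ij}\Big)F_j,$$

so that $x_jI+E_j=BA_j$. After removing $U_j$, each orbit carries a $q\times L$ matrix specified by $(r+1)q$ sums of at most $s$ elements of $\mu_L$. There are at most $(s+1)^{L(r+1)q}=2^{O(\log^3s)}$ such matrices. By Lemma 2 with $a=2^{10}$, for each $j$ the possible matrices $E_j$ are $(2^{-8},M_1)$-light, where $\log M_1=(\log s)^{O(1)}$.

Apply Lemma 5 with $n=\lfloor(\log s)/43\rfloor$ to each of $M_1^n$ stacked tiles. By Lemma 3, each correction is light with parameter $8^{-n}$. The at most $4^n$ corrections belonging to a column together have parameter $2^{-n}$.

Store all the main terms. Their size relative to $W$ is $(r+2)^{2n-1}/s\le2^{-n}$. Binary queries are thus light with parameter $2^{1-n}\le4s^{-1/43}$ and batch size $M_0^{2n-1}M_1^n$. A general query is a linear combination of its $\lambda$ bit planes. □

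### C. Recursive Algorithm

Lemma 6 saves a power of $s$, but its batch size is quasi-polynomial in $s$. We now reduce a long query to products of many short ones, so that the lemma is needed only at a very small scale.

A *$(b\to s^{\otimes n})$ splitter* with batch size $M$ is a matrix $G$ with $Mb$ columns, whose rows are divided into groups indexed by $\{1,\dots,s\}^n$, such that every $x\in\mathbb F^b$ satisfies

$$I_M\otimes x^\top=XVG.\tag{7}$$

Here $X$ and $V$ depend on $x$. The matrix $V$ is block diagonal, and its block for each group is a single row $(y_1\otimes\dots\otimes y_n)^\top$ with $y_a\in\mathbb F^s$.

Splitters compose. Let $G$ be a $(b\to s^{\otimes Z})$ splitter and $G'$ an $(s\to s'^{\otimes n})$ splitter, with batch sizes $M$ and $M'$. Apply (7) for $G'$ to each of the $Z$ factors in every group of $G$. This shows that

$$(I\otimes G'^{\otimes Z})(I\otimes G)\tag{8}$$

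is a $(b\to s'^{\otimes nZ})$ splitter with batch size $MM'^Z$. The first identity matrix runs over the groups of $G$, and the second over the $M'^Z$ copies.

*Lemma 7:* Let $r$ be a sufficiently large power of two. Suppose that $n\le r$ and $2\lambda\le2^n$, that $r^8\mid p-1$, and that $\rho\le2^r$ is a positive multiple of $r$. Put $s=(r+1)^\rho$ and $b=s^{6n}$.

There is a $(b\to s^{\otimes n})$ splitter $G$ with $\log M\le r^{O(1)}\log b$. It is a stack of at most $b^{1/r}$ blocks of the following two kinds.

1) A *main block* has at most $b^{-1/6}Mb$ rows and column sparsity at most $b^7$.
2) A *transform block* equals $I\otimes F^{\otimes T}$ up to permutations, where $T\le(\log b)/3$ and $F$ is the matrix of Lemma 4 with $L\le r^8$.

In particular, $G$ has at most $b^{2/r}$ times as many rows as columns.

*Proof:* Apply Lemma 4 with $K=r^{12nr}$. Its value of $L$ is a power of two not exceeding $r^8$. Put $\rho'=\rho+\rho/r$. Label the $b$ columns by distinct words of a Reed–Solomon code of length $\rho'$ and dimension $\rho/r$ over $\mathbb F_K$. This is possible because $\rho'\le K$ and $K^{\rho/r}\ge b$. Two labels differ in more than $\rho$ positions.

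For a binary query $x$, consider the operator

$$\sum_i x_i\bigotimes_{d=1}^{\rho'}H_{i_dj_d}=x_jI+E_j,$$

where $i_d$ and $j_d$ are the symbols of the labels. It factors as $B\tilde A_j$, with $B$ independent of $j$ and $\tilde A_j=\bigotimes_dA_{j_d}$ independent of $x$. Apply Lemma 5, so that $M=M_0^{\rho'(2n-1)}$.

The main terms (6) have $(1+s^{1+1/r})^{2n-1}M\le s^{4n}M$ entries. Put each entry in its own group and fill the other $s^n-1$ positions with zeros. A product of unit vectors retrieves the entry. The resulting main block has at most $s^{5n}M=b^{-1/6}Mb$ rows. Since $(r+1)L\le(r+1)^9$, its column sparsity is at most $(1+s^{18})^{2n}\le b^7$.

For the corrections, classify the labels $i\ne j$ by the set $\Gamma$ of positions where they differ from $j$. Lemma 4 gives

$$E_j=\sum_{|\Gamma|>\rho}U_{j,\Gamma}\,V_{j,\Gamma}(x)\,F_{j,\Gamma}.\tag{9}$$

Here $F_{j,\Gamma}$ and $U_{j,\Gamma}$ apply $F_{j_d}$ and $U_{j_d}$ in the positions $d\in\Gamma$, and the identity elsewhere. The middle matrix is the sum of $x_i\bigotimes_{d\in\Gamma}V_{i_dj_d}\otimes I$ over the labels in the class. It is block diagonal with blocks of size $1\times(r+1)^{|\Gamma|}$, in positions independent of $x$.

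Cut each of these blocks, in advance, into pieces of length $s$. A summand of (9) is then determined by one linear combination from each piece.

For each $J$ of size $n$ and each choice of sets $(\Gamma_a)_{a\in J}$, include a block that applies $\bigotimes_{a\in J}F_{j,\Gamma_a}\otimes I$ to every column $W_j$. Its groups are the Cartesian products of $n$ pieces, with the remaining indices fixed. Expanding $E_j^{[J]}$ by (9) shows that one product query per group determines all corrections. Each such block is a transform block with $T=\sum_a|\Gamma_a|\le2n\rho\le(\log b)/3$.

Finally, repeat all blocks $\lambda$ times, once for each bit plane of a general query. There are at most $(e(r+1))^{\rho/r}$ choices for each $\Gamma_a$. Hence, the number of blocks is at most

$$2\lambda\,4^n\,(e(r+1))^{n\rho/r}\le(8e(r+1))^{n\rho/r}\le b^{1/r}.$$

The last assertion follows from $(1+1/r)^T\le b^{1/r}$. □

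Storing the output of a splitter would enlarge the layer. The next lemma allows that output to be recovered, where needed, from the original weights and a small index.

We use an elementary product rule. If $G_i=S_i+R_i$, telescoping gives

$$\operatorname{rank}\Big(\prod_iG_i-\prod_iS_i\Big)\le\sum_i\operatorname{rank}R_i,\qquad \operatorname{cs}\Big(\prod_iS_i\Big)\le\prod_i\operatorname{cs}(S_i).\tag{10}$$

*Lemma 8:* Let $G$ be the splitter of Lemma 7, let $Z\ge1$, and let $\kappa\ge Z\log b$. If $\Delta$ is the number of columns of $G^{\otimes Z}$, then

$$G^{\otimes Z}=S+R,\qquad \operatorname{cs}(S)\le2^{\kappa r^{-1/4}},\qquad \operatorname{rank}R\le2^{-\kappa r^{-2/3}}\Delta.$$

*Proof:* Put $\theta=r^{-1/3}$. First consider the $T$th Kronecker power of a shear, where $T\le\kappa$. The *weight* of an index is its number of source coordinates. A nonzero entry arises by moving some source coordinates of the column index to their prescribed nonsource positions. Each move lowers the weight by one.

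Put into the low-rank part all columns with weight more than $\theta\kappa$ above the mean, and all rows with weight more than $\theta\kappa$ below it. By Hoeffding's inequality, the rank of this part is at most $2e^{-2\theta^2\kappa}$ times the order of the matrix. The remaining entries use at most $2\theta\kappa$ moves, so their column sparsity is at most

$$\sum_{i\le2\theta\kappa}\binom Ti\le\Big(\frac e{2\theta}\Big)^{2\theta\kappa}.$$

By Lemma 4 and (10), $F^{\otimes T}$ is therefore the sum of two matrices. One has column sparsity at most $(e/2\theta)^{8\theta\kappa\log L}$. The other has rank at most $8(\log L)e^{-2\theta^2\kappa}$ times the number of rows.

The matrix $G^{\otimes Z}$ is a stack of at most $2^{\kappa/r}$ blocks. Each is the Kronecker product of some number $a$ of main blocks with $I\otimes F^{\otimes T}$, where $T\le\kappa/3$. The latter factor has row-to-column ratio at most $2^{\kappa/r}$.

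If $a\log b\ge\theta\kappa$, the block has at most $2^{\kappa/r-\theta\kappa/6}\Delta$ rows, and we put all of it into $R$. Otherwise, its main factors have joint column sparsity at most $2^{7\theta\kappa}$, and we split its factor $F^{\otimes T}$ as above. Summing over the blocks gives

$$\log\operatorname{cs}(S)=O(\kappa r^{-1/3}\log^2r),$$

$$\frac{\operatorname{rank}R}{\Delta}\le2^{2\kappa/r}\max\Big\{2^{-\theta\kappa/6},\ 8(\log L)e^{-2\theta^2\kappa}\Big\}.$$

Since $\kappa\ge r$ and $L\le r^8$, both claims hold for sufficiently large $r$. □

*Lemma 9:* Let $\ell$ be a sufficiently large integer, and let $p$ be a prime with $2^{\ell^2}\mid p-1$ and $\log p\le2^{\ell^3}$. There are $b$ and $M$ with

$$\log(bM)\le2^{\ell^2+O(\ell)}$$

such that the row vectors in $\mathbb F^b$ form a $(2^{-2^{\ell^2}},M)$-light family. The matrix $P$ in (2), and the matrices $X,Y$ for a given query, can be computed in $(bM)^{O(1)}$ field operations, given a root of unity of order $2^{\ell^2}$.

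*Proof:* Set

$$n=2^\ell,\quad r=2^{20\ell},\quad s_0=(r+1)^r,\quad s_i=s_{i-1}^{6n},\quad b=s_\ell,$$

and let $\kappa=\log b=(6n)^\ell r\log(r+1)=2^{\ell^2+O(\ell)}$. For large $\ell$, Lemma 7 applies with $\rho=r(6n)^{i-1}$ and gives an $(s_i\to s_{i-1}^{\otimes n})$ splitter $G_i$ for each $1\le i\le\ell$.

Compose these splitters by (8). The result is a $(b\to s_0^{\otimes Z})$ splitter $G$ with $Z=n^\ell$. Up to permutations, it is a product of the $\ell$ matrices $I\otimes G_i^{\otimes n^{\ell-i}}$. Let $\Delta$ be its number of columns. Because

$$n^{\ell-i}\log s_i=\kappa/6^{\ell-i},$$

every intermediate dimension is at most $2^{3\kappa/r}\Delta$, and the logarithm of the batch size is at most $r^{O(1)}\kappa$. Apply Lemma 8 to each factor with this same $\kappa$. By (10), $G=S+R$ with

$$\operatorname{cs}(S)\le2^{\ell\kappa r^{-1/4}},\qquad \operatorname{rank}R\le\ell\,2^{3\kappa/r-\kappa r^{-2/3}}\Delta.\tag{11}$$

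By Lemmas 6 and 3, the product queries on the groups of $G$ are $(2^{-g},M_*)$-light, where $\log M_*\le r^{O(1)}\kappa$ and

$$g=\frac{Z\log s_0}{100}=\frac{\kappa}{100\cdot6^\ell}.$$

Indeed, $(16\lambda s_0^{-1/43})^{Z/2}\le s_0^{-Z/100}$ for large $\ell$.

Take $M_*$ inputs of $G$, and store two things. The first is the index of this light family for every group of $G$, across the $M_*$ copies. The second is the value of a row basis of $R$ on each copy. Relative to the input, their total size is at most

$$2^{3\kappa/r-g}+\ell\,2^{3\kappa/r-\kappa r^{-2/3}}\le2^{-\kappa/r}.\tag{12}$$

To answer a query, each row of $G$ must be evaluated on at most a $2^{-g}$ fraction of the copies. Its $R$ part is determined by the index. Its $S$ part is read from the input. Each input coordinate occurs in at most $\operatorname{cs}(S)$ rows of $S$, so the fraction of copies in which it is read is at most

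$$2^{\ell\kappa r^{-1/4}-g}\le2^{-g/2}\le2^{-\kappa/r}.\tag{13}$$

Here we used $r^{-1/4}=32^{-\ell}$. Since $\kappa/r\ge2^{\ell^2}$ and the total batch size has logarithm at most $r^{O(1)}\kappa$, the stated parameters follow.

All matrices in the construction have dimensions polynomial in $bM$. The greedy searches in (3), and the list of matrices supplied to Lemma 2, are also polynomially bounded in the corresponding batch sizes. The construction gives $P$ and the positions read explicitly, and Gaussian elimination then gives $X$ and $Y$. □

### D. Complexity Bounds

It remains to turn few reads into a short running time. All row tiles use the same decoding coefficients, so decoding a single query is itself a rectangular matrix product.

We use Coppersmith's algorithm [20], as presented in [21]. Over $\mathbb F_p$ with $p>n_0$, the product of an $n_0\times n_0^{0.1}$ matrix and an $n_0^{0.1}\times n_0$ matrix has an efficiently constructible bilinear circuit with $n_0^2(\log n_0)^{O(1)}$ arithmetic operations. Fix the first matrix and transpose the resulting linear circuit [22]. This gives the same bound for multiplying an $n_0^{0.1}\times n_0$ matrix by an $n_0\times n_0$ matrix.

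**Algorithm 1** Product With an Indexed Matrix

```
Preprocessing:
  Cut W into M × b tiles and store P·(tile) for each tile.

Query x:
  for each block of b consecutive entries of x do
      compute the positions to read in a tile and in its index
      append the corresponding decoding coefficients to Φ
  end for
  Let Ψ have one column for each band of M rows of W,
      listing the values at those positions.
  Compute ΦΨ by rectangular multiplication, fetching Ψ block by block.
  Return the concatenated columns of ΦΨ.
```

*Proof of Theorem 1:* Cutting $W$ into squares and padding implicitly with zeros reduces the claim to an $N\times N$ matrix. We may assume that $N$ is large.

Choose $\ell=\lfloor\sqrt{\log\log N}\rfloor-C$ for a sufficiently large constant $C$. Lemma 9 then has

$$bM=N^{o(1)},\qquad \log(1/\varepsilon)=2^{\ell^2}=\frac{\log N}{2^{O(\sqrt{\log\log N})}}.\tag{14}$$

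Since $2^{\ell^2}\le\log N$, the Siegel–Walfisz theorem gives a prime $p\in(N,2N]$ congruent to $1$ modulo $2^{\ell^2}$. It satisfies $\log p\le2^{\ell^3}$. The prime and the required root of unity can be found by exhaustive search within the preprocessing bound.

The index has $O(\varepsilon N^2\log N)$ bits and takes $N^{2+o(1)}$ time to build. For a query, the positions and the matrix $\Phi$ are computed in $N(bM)^{O(1)}=N^{1+o(1)}$ time.

Each tile contributes at most $2\varepsilon Mb$ values, including its whole index. After padding to this number, $\Psi$ has $O(\varepsilon N^2)$ entries and both of its dimensions are $N^{1-o(1)}$. The matrix $\Phi$ has $M$ rows. By (2), $\Phi\Psi$ lists $Wx$ modulo $p$. Since $p>N$, this is the exact integer answer.

Cut $\Psi$ into square blocks of order $n_0=M^{10}=N^{o(1)}$, and apply the transposed circuit to each. The total time is

$$\varepsilon N^2(\log N)^{O(1)}+N^{1+o(1)}.$$

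By (14), increasing $c_0$ absorbs the logarithmic factors in both the time and the index size. □

## IV. Evaluating FC Layers

### A. Inferring With the M³

*Corollary 10:* Consider an M³ layer with $m$ neurons and $k$ hyperplanes, and let $N=\min(m,k)\ge4$. After adding $O(mk/\sigma(N))$ bits to its $mk$ sign bits, all $m$ Hamming distances to the sign vector of an input can be computed exactly in $O(mk/\sigma(N))$ time.

*Proof:* Let $W$ hold the sign bits and let $x$ be the sign vector. The distances are the entries of $W(\mathbf 1-x)+(\sum_jx_j)\mathbf 1-Wx$, which requires two queries. □

The outputs are identical to those of [1], so no accuracy is lost. Projecting the input onto the hyperplanes and evaluating the $m$ cosines are separate costs, which are unchanged.

*Corollary 11:* Let the entries of $W$ and $x$ be $w$-bit integers, with $w$ at most the word size. Then $Wx$ can be computed exactly in $O(w^2mk/\sigma(N))$ time, using an index of $O(wmk/\sigma(N))$ bits.

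*Proof:* Apply Theorem 1 to every pair of bit planes, giving the leading plane a negative weight for signed integers. □

Reducing the answer of Theorem 1 modulo two, or testing its entries for zero, gives the same bounds over $\mathbb F_2$ and the Boolean semiring. In particular, $N$ online products with an $N\times N$ matrix take $N^3/2^{(\log N)^{1-o(1)}}$ deterministic time, including preprocessing.

### B. Practical Considerations

The tiles are astronomically large before any saving appears, so no speedup is claimed at the layer sizes tested in [1].

Changing one weight affects only the index of its tile and costs $N^{o(1)}$ time. Products with $W^\top$ need a second index of the same size, but no second copy of the weights.

The finite precision of the input is essential to the proof, since Lemma 5 votes on its bits. This agrees with the nearly quadratic cell-probe lower bound over exponentially large fields, with one field element per word [23].

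## V. Conclusion

This article has shown that the size of a binarized layer does not dictate the cost of evaluating it on one input. For every $N\times N$ zero–one matrix, both the extra storage and the worst-case time for an exact product with a binary vector can be smaller than $N^2$ by a factor $2^{(\log N)^{1-o(1)}}$.

The saving is not polynomial, so this result does not refute the conjecture of [4]. It also leaves a gap to the lower bound of [6], which permits index size and probe count near $N^{3/2}$. Closing that gap, and finding versions of the construction with small tiles, are natural next steps.
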